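# Optimal Approximation of Influence Maximization with Dynamic Personal Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Influence Maximization based on Dynamic Personal Perception (IMDPP)*, several items are promoted in $T$ consecutive promotions, and every adoption may change the probabilities of later ones. If all adoption probabilities are at least $p$ and influence travels at most $c$ hops, the algorithm of Teng et al. has ratio $(1-1/\sqrt e-\epsilon)p^c$. We determine the best ratio possible under these assumptions. It is $(1-e^{-p})p^{c-1}$ for $T\ge2$ and $(1-1/e)p^{c-1}$ for $T=1$. A deterministic polynomial-time algorithm comes within a factor $1-\epsilon$ of this ratio, and exceeding it by any constant is NP-hard for every fixed $p$, $c$ and $T$. We also give guarantees that depend on how far the probabilities can move instead of how small they are.

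## I. Introduction

Influence maximization (IM) asks for seed users whose recommendations lead to as many adoptions as possible [2]. Its classical models fix the diffusion probabilities in advance. This is restrictive when related products are marketed one after another, since buying a product makes its complements more attractive and its substitutes less so. Teng et al. [1] introduced IMDPP to describe such campaigns. They use a knowledge graph (KG) to update preferences, influence strengths and item associations after each adoption. The task is to choose users, items and timings under one budget.

IMDPP is NP-hard to approximate within a factor $|V|^{1-\epsilon}$, where $V$ is the set of users [1, Theorem 1]. The main positive result [1, Theorem 5] therefore assumes positive lower bounds on the preferences, influence strengths and extra adoption probabilities. Put
$$p=\min\{P_{\rm minpref}\,P_{\rm minact},\ P_{\rm minext}\},$$
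and let $c$ bound the number of hops of a propagation. That theorem gives the algorithm Dysim the ratio $(1-1/\sqrt e-\epsilon)p^c$. It leaves open whether the constant is right and whether the exponential loss is necessary.

Three issues arise in answering these questions. (i) *Shared paths*: seeds that reach the same user may share every arc except the first, so only the first hop offers independent chances. (ii) *Hidden complementarity*: a matching hardness result must let the optimum raise the probability of every hop while preventing an efficient algorithm from doing so. (iii) *Repeated promotion*: seeding a user who already owns an item gives her another attempt to spread it, which destroys submodularity even for constant probabilities.

We address them with an algorithm named *Reach-Aware Coverage Seeding (Racs)* and a matching reduction. Define
$$\rho_T(p,c)=\begin{cases}(1-1/e)\,p^{c-1},&T=1,\\ (1-e^{-p})\,p^{c-1},&T\ge2.\end{cases}$$
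Our contributions are as follows.

- Racs deterministically achieves $(1-\epsilon)\rho_T(p,c)$ for arbitrary update rules (Theorem 2). Up to $\epsilon$, this multiplies the ratio of [1] by a factor between $1.60$ and $2.55$ when $T\ge2$, and by more than $1.60/p$ when $T=1$.
- The ratio $\rho_T(p,c)+\epsilon$ is NP-hard to achieve for all fixed $p,c,T$, even on acyclic networks with only complementary items (Theorem 1).
- A fast variant uses the same order of function evaluations as Dysim and no simulation. It always has a better ratio than Dysim, and is nearly optimal when each seed costs a small part of the budget (Theorem 3).
- If each probability stays within a factor $\lambda$ of a known ceiling, $p$ can be replaced by $\lambda$ (Theorem 4). For $T\ge2$, this requires that $c$ bound the length of all simple paths, and loses a factor of at most $2$ when $\lambda>0.379$.

## II. Related Work

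Kempe et al. [2] proved the submodularity of the independent cascade model by drawing all random choices in advance, and we use the same device. Later models cover complementary and competing items [3], [4] and several rounds of promotion [5]. Without submodularity, IM is hard to approximate even in restricted settings [6]. Comparing an objective with tractable upper and lower bounds is the sandwich method of Lu et al. [3]. The comparison between minimum probabilities and probabilities equal to one is due to [1]. Robust IM [7], [8] also places probabilities in intervals, but there they are unknown constants that do not react to the campaign. We know of no improvement of [1, Theorem 5] for IMDPP.

The constant in that theorem comes from monotone submodular maximization under a knapsack constraint, solved by the better of a greedy solution and a single element [9]. The exact ratio of this rule was recently found to be about $0.42944$ [10]. Greedy+Max achieves $1/2$ [11]. Sviridenko [12] achieves $1-1/e$, which is now possible with quadratically many queries [13] and is optimal [14]. Substituting a better subroutine into the argument of [1] thus gives at most $(1-1/e)p^c$. The ratio $\rho_T(p,c)$ is strictly larger for every $p<1$.

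The closest technical work is that of Barman, Fawzi and Fermé [15] on concave coverage. For the reward $1-(1-p)^j$ of an element covered $j$ times, they prove the tight ratio $(1-e^{-p})/p$ under cardinality and matroid constraints. Our factor $1-e^{-p}$ has the same origin, and our contribution is to show that a problem of this kind governs IMDPP in both directions. Our rounding combines the pipage method [16] with partial enumeration [9], [12]. Our greedy analysis treats steps inside the optimum separately, as Conforti and Cornuéjols [17] do. Our reduction starts from an extension of Feige's theorem [14] by Ezra, Feldman and Schlesinger [18].

## III. Problem Formulation

Let $V$ be the users and $I$ the items. A *nominee* is a pair $v=(u,x)\in V\times I$, and $n=|V||I|$. It has a cost $\kappa_v\ge0$ and a weight $w_v\ge0$, the importance of $x$. It is *active* once $u$ has adopted $x$. The budget is $b>0$, and $v$ is *affordable* if $\kappa_v\le b$.

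As in the analysis of [1, Lemma 1], diffusion takes place on a *pair graph* $H$ whose vertices are the nominees. For each social edge $(u',u)$ and item $x$, there is an arc $(u',x)\to(u,x)$ with probability $P_{\rm act}(u',u)P_{\rm pref}(u,x)$. For each other item $y$ that this promotion can trigger, there is an *association arc* $(u',x)\to(u,y)$ with probability $P_{\rm ext}(u,u',x,y)$.

A *seed group* $S$ is a set of pairs $(v,t)$ with $1\le t\le T$. Promotion $t$ proceeds as follows.

1. At step $0$, each $v$ with $(v,t)\in S$ becomes or remains active, and *fires*.
2. When a nominee fires, each of its arcs to an inactive nominee is tried at the next step. The head of a successful arc becomes active and fires at that step.
3. The promotion ends when nothing fires. Active nominees stay active.

Given the past, the trials of a step are independent. Their probabilities may be arbitrary functions of the past, which includes the KG-based updates of [1]. As in [1], the trials at step $1$ of the first promotion use the initial probabilities $q_a$, which are part of the input.

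**Definition 1 (IMDPP).** The spread $\sigma(S)$ is the expected total weight of the nominees active after $T$ promotions. A seed group is feasible if $\sum_{(v,t)\in S}\kappa_v\le b$. IMDPP asks for a feasible seed group of maximum spread, denoted $\mathrm{OPT}$.

Throughout, $c\ge1$ is a given integer such that, for feasible seed groups, no activation occurs after step $c$ of a promotion.

**Definition 2 (Floor and stability).** An instance has *floor* $p>0$ if every trial has probability at least $p$. It is *$\lambda$-stable* with given ceilings $h_a\in(0,1]$ if every trial of arc $a$ has probability in $[\lambda h_a,h_a]$, where $0<\lambda\le1$.

A floor $p$ is the hypothesis of [1, Theorem 5]. It is the case $h\equiv1$, $\lambda=p$ of stability. We write
$$\mu=1\ \text{ if }T=1,\qquad \mu=\lambda\ \text{ if }T\ge2,$$
so that $\rho_T(\lambda,c)=(1-e^{-\mu})\lambda^{c-1}$.

*Remark.* In the pair graph, the arc $(u',x)\to(u,y)$ is tried even if $u$ owns $x$. Any guarantee in terms of $p$ and $c$, including that of [1], needs this convention. To see this, suppose that owning $x$ suppressed the trial. Let $x_1$ trigger $x_2$, let $x_2$ trigger $x_3$, give importance only to $x_3$, and take $T=1$ and all probabilities equal to $1$. For each vertex $i$ of a graph, create users $s_i\to s_i'\to s_i''$ and edges $s_i\to s_j''$ for all neighbors $j$. Make the nominees $(s_i,x_1)$ free and all others unaffordable. The spread then counts seeded vertices with no seeded neighbor. So $p=1$, $c=2$ would already encode Independent Set, which has no constant approximation unless $P=NP$ [19].

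We begin with hardness, using the following known result.

**Lemma 1 ([18, Proposition 3.2]).** Fix $L>1$ and $0<\delta<1/e$. Given a family $\mathcal S$ of subsets of a finite set $F$ and an integer $k$, it is NP-hard to distinguish the following cases.

- YES: some $k$ sets cover $F$.
- NO: for every $j\le Lk$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\delta$ of $F$.

**Theorem 1.** Fix a rational $p\in(0,1]$, integers $c,T\ge1$, and $\epsilon>0$. Unless $P=NP$, IMDPP with floor $p$ has no polynomial-time $(\rho_T(p,c)+\epsilon)$-approximation. This holds even if the network is acyclic with longest path $c$, there are no association arcs, $P_{\rm act}\equiv1$, and each preference is a nondecreasing function of the user's own set of adopted items.

*Proof.* We use one covering instance twice. It determines whom the seeds reach, and it determines whether preferences can be raised. Choose an integer $L\ge2$ with $1/(L-1)\le\epsilon/4$, choose $0<\delta<\min\{\epsilon/4,e^{-L}\}$, and take an instance from Lemma 1.

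*Items.* There is a main item $y$ of importance $1$ and, for each $A\in\mathcal S$, an accessory $x_A$ of importance $0$. In the KG, the elements of $F$ are the features of $y$, and $x_A$ supports the features in $A$. A user is *equipped* if her accessories together support all of $F$.

*Network.* Let $Q=\lceil(|\mathcal S|+c)/\delta\rceil$. For each $i\in F$, create layers of users $V_{i,1},\dots,V_{i,c}$. The last layer has $Q$ users and every other layer has one. Add all edges from each layer to the next. For each $A\in\mathcal S$, create a user $s_A$ with edges to all of $V_{i,1}$ for every $i\in A$. Finally, create a hub $o$ with an edge to every user in every layer. The longest path has $c$ edges.

*Probabilities and costs.* All influence strengths and all preferences for accessories are $1$. An equipped user has preference $1$ for $y$. An unequipped user has preference $\mu$ for $y$ if she is in a first layer, and $p$ otherwise. The budget is $Lk$. Each $(o,x_A)$ costs $1$, each $(s_A,y)$ costs $L-1$, and all other nominees are unaffordable.

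*YES case.* For each set $A$ of a cover of size $k$, seed $(o,x_A)$ in promotion $1$ and $(s_A,y)$ in promotion $\min\{2,T\}$. The cost is $Lk$. All layered users are equipped after step $1$ of promotion $1$. Every trial for $y$ therefore succeeds; for $T=1$, the trials at step $1$ succeed because $\mu=1$. Hence $\mathrm{OPT}\ge Q|F|$.

*Seed groups that equip nobody.* Let $S$ be feasible, and suppose its accessories do not support all of $F$. Let $d_i$ count its seeds of the form $((s_A,y),t)$ with $i\in A$, and put
$$\psi(S)=\frac1{|F|}\sum_{i\in F}\bigl(1-(1-\mu)^{d_i}\bigr).$$
Layered users cannot be seeded, so each spreads $y$ at most once. A user in $V_{i,c}$ thus adopts $y$ with probability $p^{c-1}(1-(1-\mu)^{d_i})$. At most $|\mathcal S|+(c-1)|F|\le\delta Q|F|$ other users adopt $y$. Therefore
$$\sigma(S)\le Q|F|\bigl(p^{c-1}\psi(S)+\delta\bigr).\tag{1}$$

*NO case.* A feasible $S$ contains at most $Lk$ accessories. They support at most a fraction $1-e^{-L}+\delta<1$ of $F$, so nobody is equipped. Also, $S$ has at most $Lk/(L-1)$ seeds for $y$. Keep each of these independently with probability $\mu$, and let $J$ be the number kept. The expected fraction of $F$ covered by the kept sets is $\psi(S)$. By the NO condition and Jensen's inequality,
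$$\psi(S)\le\mathbb E\bigl[1-e^{-J/k}\bigr]+\delta\le1-e^{-\mu L/(L-1)}+\delta\le1-e^{-\mu}+\epsilon/2 .$$

Fix a rational $\psi_0$ between $1-e^{-\mu}+\epsilon/2$ and $1-e^{-\mu}+3\epsilon/4$. Given the output $S$ of a $(\rho_T(p,c)+\epsilon)$-approximation, answer NO exactly when its accessories fail to support $F$ and $\psi(S)\le\psi_0$. This test takes polynomial time and is correct in the NO case. In the YES case, answering NO would give $\sigma(S)<(\rho_T(p,c)+\epsilon)Q|F|$ by (1), contradicting the approximation ratio. ∎

## IV. Approximation Algorithm

### A. Algorithm Overview

Racs never evaluates the update rules. It has three phases. *Coverage Table Construction* records which nominees can reach which others, separating the first hop from the remaining $c-1$ hops. *Plan Selection* decides how often to seed each nominee, with an objective that rewards several independent first hops toward the same target. *Timing Assignment* turns this decision into a seed group.

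We describe the phases for $\lambda$-stable instances, so that they also serve in Section V. With a floor $p$, they involve no randomness.

### B. Algorithm Description

*1. Coverage Table Construction.* Draw independent uniform *coins* $U_{a,j}\in[0,1]$ for all arcs $a$ and $1\le j\le T+1$. Let the trial of $a$ caused by the $j$-th firing of its tail succeed when $U_{a,j}$ is at most the current probability. Each coin is inspected at most once, against a threshold determined by the past. This therefore reproduces the diffusion process.

A coin is *open* if $U_{a,j}\le h_a$, and *sure* if $U_{a,j}\le\lambda h_a$. A successful trial has an open coin, and a trial with a sure coin succeeds. A path is *open* if $U_{a,1}$ is open for each of its arcs $a$.

For a target nominee $z$, let $D_z$ be the set of nominees with an open path of at most $c-1$ arcs to $z$. In particular, $z\in D_z$. Let $h'_a=q_a$ if $T=1$, and $h'_a=h_a$ otherwise. Put $\pi_v^0(z)=0$ and, for $1\le r\le T$,
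$$\pi_v^r(z)=\begin{cases}1,&v\in D_z,\\ \mu,&v\notin D_z\text{ and }U_{a,j}\le h'_a\text{ for some }j\le r\text{ and some arc }a\text{ from }v\text{ into }D_z,\\ 0,&\text{otherwise.}\end{cases}$$

*2. Plan Selection.* A *plan* $m$ assigns a level $m_v\in\{0,\dots,T\}$ to each nominee. It is feasible if $\sum_v m_v\kappa_v\le b$. The table defines
$$g_U(m)=\sum_z w_z\Bigl(1-\prod_v\bigl(1-\pi_v^{m_v}(z)\bigr)\Bigr),\qquad \Lambda_U(m)=\sum_z w_z\max_v\bigl(1-e^{-\pi_v^{m_v}(z)}\bigr).\tag{2}$$
Let $g=\mathbb E\,g_U$ and $\Lambda=\mathbb E\,\Lambda_U$. The function $g$ is our objective, and $\Lambda$ is the benchmark against which we measure it.

Suppose $h\equiv1$. Then every coin is open, and $D_z$ is found by breadth-first search.

- If $T\ge2$, the table is deterministic and is the same for all $r\ge1$. Racs keeps only the levels $0$ and $1$ and applies Lemma 4 below.
- If $T=1$, the entries $\pi_v^1(z)$ for distinct $v$ are independent. Hence $g$ has the product form (2) with each entry replaced by its mean. For $v\notin D_z$, this mean is $1-\prod_a(1-q_a)$, taken over the arcs from $v$ into $D_z$. Racs maximizes $g$ by the algorithm of [12].

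In both cases, $g$ restricted to $0/1$ plans is a monotone submodular set function that can be evaluated exactly.

*3. Timing Assignment.* Racs returns $S(m)=\{(v,t):1\le t\le m_v\}$.

**Example 1.** Let $h\equiv1$ and $T\ge2$. Suppose $d$ seeds point to one nominee, from which a path of $c-1$ arcs leads to $z$. The term of $z$ in $g$ is $w_z(1-(1-p)^d)$. If all probabilities stay at $p$, the contribution of $z$ to the spread is exactly $p^{c-1}$ times this term. An argument using one path per target credits only $w_zp^c$, whatever the value of $d$. ∎

### C. Theoretical Results

We first compare the spread with the table in both directions.

**Lemma 2.** In a $\lambda$-stable instance, every feasible plan satisfies $\sigma(S(m))\ge\lambda^{c-1}g(m)$.

*Proof.* Fix $z$ and condition on which coins are open. This determines $D_z$. The coins remain independent, and each open coin is sure with probability $\lambda$.

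For each $v\in D_z$, fix a shortest open path $P_v$ to $z$. It lies in $D_z$. With probability at least $\lambda^{c-1}$, all its first coins are sure. Every active nominee has a first firing. So if these coins are sure and $v$ ever becomes active, induction along $P_v$ shows that $z$ becomes active.

If some seeded nominee lies in $D_z$, then $z$ is activated with conditional probability at least $\lambda^{c-1}$, as required.

Otherwise, let $E$ be the event that some seeded $v$ has an arc $a$ into $D_z$ with the following property: $U_{a,1}\le q_a$ if $T=1$, or $U_{a,j}$ is sure for some $j\le m_v$ if $T\ge2$. The head of such an arc becomes active. For $T=1$ this holds because the seeds use the initial probabilities, and for $T\ge2$ because $v$ fires at least $m_v$ times.

For $T=1$, the indicator of $E$ equals $1-\prod_v(1-\pi_v^{m_v}(z))$. For $T\ge2$, each $v$ with $\pi_v^{m_v}(z)>0$ supplies its own open coin, so $E$ has conditional probability at least that same expression.

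On $E$, let $v'$ be the head of the first qualifying arc in a fixed order. Both $E$ and $v'$ depend only on coins of arcs whose tails are outside $D_z$. They are therefore independent of the coins on the fixed paths. Given $E$ and $v'$, the target $z$ is activated with probability at least $\lambda^{c-1}$. Removing the conditioning and summing over $z$ proves the lemma. ∎

The *plan of* a seed group $S$ is given by $m_v=|\{t:(v,t)\in S\}|$. Suppose $z$ first becomes active at step $\ell\le c$ of some promotion. Tracing successful trials backward gives an *activation chain* $v_0,v_1,\dots,v_\ell=z$. Here $v_0$ is a seed of that promotion, and each $v_i$ with $i\ge1$ first becomes active at step $i$. These later nominees fire for the first time, so the path $v_1,\dots,v_\ell$ is open. In particular, $v_1\in D_z$ if $\ell\ge1$.

**Lemma 3.** Suppose $T=1$ or $h\equiv1$, and let $m$ be the plan of a feasible seed group $S$. Every $z$ activated under $S$ has $\pi_v^{m_v}(z)\ge\mu$ for some $v$. Consequently,
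$$g(m)\ge\mu\,\sigma(S)\qquad\text{and}\qquad\Lambda(m)\ge(1-e^{-\mu})\,\sigma(S).$$

*Proof.* Take an activation chain for $z$. If $v_0\in D_z$, which includes the case $\ell=0$, its entry is $1$. Otherwise $a=(v_0,v_1)$ enters $D_z$. If $T=1$, the success of this arc means $U_{a,1}\le q_a=h'_a$. If $T\ge2$ and $h\equiv1$, then $U_{a,1}\le h'_a$ always holds. So the entry of $v_0$ is $\mu$. Both inequalities now follow from (2). ∎

The next lemma applies to any *table*: a finite list of weighted targets $z$ with rational entries $0=\pi_v^0(z)\le\dots\le\pi_v^T(z)\le1$. In its statement and proof, $g$ and $\Lambda$ denote the two functions (2) of that table.

**Lemma 4.** For $0<\epsilon<1$, a feasible plan $m$ with $g(m)\ge(1-\epsilon)\Lambda(m^*)$ for all feasible plans $m^*$ can be found deterministically. The running time is $(nT)^{O(1/\epsilon)}$ times a polynomial in the input size.

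*Proof.* If $m_v=0$, the *gain* of $(v,r)$ at $m$ is the increase of $g$ when $m_v$ is raised to $r$. It equals
$$\sum_z w_z\,\pi_v^r(z)\prod_{v'}\bigl(1-\pi_{v'}^{m_{v'}}(z)\bigr),$$
so it is nonnegative and nonincreasing in the other levels.

*Enumeration and relaxation.* Let $K=\lceil2/\epsilon\rceil$. Choose rational numbers $\beta_v^r(z)$ between $(1-\epsilon/2)(1-e^{-\pi_v^r(z)})$ and $1-e^{-\pi_v^r(z)}$. Every feasible plan $Y$ with at most $K$ nonzero levels is a candidate. If $Y$ has exactly $K$ nonzero levels, call $(v,r)$ *heavy* when $Y_v=0$ and its gain at $Y$ exceeds $g(Y)/K$. Then solve the linear program
$$\begin{aligned}\max\ &\sum_{z,v,r}w_z\beta_v^r(z)\,\xi_{z,v,r}\\ \text{s.t. }&0\le\xi_{z,v,r}\le\eta_{v,r},\qquad\sum_{v,r}\xi_{z,v,r}\le1\ \ \forall z,\\ &\sum_{r=0}^T\eta_{v,r}=1\ \ \forall v,\qquad\sum_{v,r}r\kappa_v\eta_{v,r}\le b,\\ &\eta_{v,Y_v}=1\text{ if }Y_v>0,\qquad\eta_{v,r}=0\text{ if }(v,r)\text{ is heavy}.\end{aligned}$$
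Define
$$G(\eta)=\sum_z w_z\Bigl(1-\prod_v\Bigl(1-\sum_r\pi_v^r(z)\eta_{v,r}\Bigr)\Bigr).$$
For each $z$, the expression multiplying $w_z$ is at least
$$1-\exp\Bigl(-\sum_{v,r}\pi_v^r(z)\xi_{z,v,r}\Bigr)\ge\sum_{v,r}\xi_{z,v,r}\bigl(1-e^{-\pi_v^r(z)}\bigr).$$
The last step uses the concavity of $1-e^{-s}$ and $\sum_{v,r}\xi_{z,v,r}\le1$. Thus $G(\eta)$ is at least the value of the program.

*Rounding.* Call $v$ fractional if $\eta_{v,\cdot}$ is positive on at least two levels. Suppose $v\ne v'$ are fractional, with positive mass on levels $r_1<r_2$ and $r_1'<r_2'$ respectively. Choose $\alpha,\alpha'\ge0$, not both zero, with
$$\alpha(r_2-r_1)\kappa_v=\alpha'(r_2'-r_1')\kappa_{v'}.$$
For real $s$, move mass $s\alpha$ from $r_1$ to $r_2$ at $v$, and mass $s\alpha'$ from $r_2'$ to $r_1'$ at $v'$. The cost is unchanged.

In each product in $G$, the factor of $v$ is affine and nonincreasing in $s$, and that of $v'$ is affine and nondecreasing. The other factors are nonnegative constants. Hence $G$ is convex in $s$. Move to the better endpoint of the interval on which $\eta\ge0$. This does not decrease $G$, makes some positive variable zero, and makes no zero variable positive.

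After at most $n(T+1)$ moves, at most one nominee is fractional. Give it level $0$. The resulting plan $m$ is feasible and satisfies $m\ge Y$. None of the discarded levels was heavy, so
$$G(\eta)\le g(m)+g(Y)/K\le(1+1/K)\,g(m).$$
Add $m$ to the candidates. The algorithm returns the candidate with the largest $g$.

*Comparison with $m^*$.* If $m^*$ has at most $K$ nonzero levels, it is a candidate, and $g(m^*)\ge\Lambda(m^*)$. Otherwise, build $Y$ by choosing $K$ of its nonzero pairs $(v,m_v^*)$ in turn, each time one of largest gain. The gain of any remaining pair at $Y$ is at most each of the $K$ chosen gains, which sum to $g(Y)$. So no remaining pair is heavy. Assigning each target to its best pair of $m^*$ gives a solution of the program of value at least $(1-\epsilon/2)\Lambda(m^*)$. The corresponding candidate has
$$g(m)\ge\frac{K}{K+1}(1-\epsilon/2)\Lambda(m^*)\ge(1-\epsilon)\Lambda(m^*).\qquad∎$$

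We can now prove the main theorem.

**Theorem 2.** For IMDPP with floor $p$ and any $0<\epsilon<1$, Racs deterministically returns a feasible seed group with spread at least $(1-\epsilon)\rho_T(p,c)\,\mathrm{OPT}$. It runs in time $n^{O(1/\epsilon)}$ times a polynomial in the input size, where $p$ and $c$ may be part of the input. Together with Theorem 1, this shows that $\rho_T(p,c)$ is the exact approximation threshold unless $P=NP$.

*Proof.* Take $h\equiv1$ and $\lambda=p$. Let $m^*$ be the plan of an optimal seed group with every positive level lowered to $1$. Lowering the levels preserves feasibility and changes neither $g$ nor $\Lambda$.

If $T\ge2$, apply Lemma 4 to the deterministic table with levels $0$ and $1$. By Lemmas 2, 4 and 3, in this order,
$$\sigma(S(m))\ge p^{c-1}g(m)\ge(1-\epsilon)p^{c-1}\Lambda(m^*)\ge(1-\epsilon)p^{c-1}(1-e^{-p})\,\mathrm{OPT}.$$

If $T=1$, Lemma 3 gives $g(m^*)\ge\mathrm{OPT}$. The algorithm of [12] is a deterministic polynomial-time $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function under a knapsack constraint. Applied to $g$, it gives $g(m)\ge(1-1/e)\mathrm{OPT}$, and Lemma 2 completes the proof. ∎

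Dysim uses $O(nk_{\max})$ Monte Carlo estimates of the spread, where $k_{\max}$ is the largest size of a feasible seed group. The same number of exact evaluations of $g$ already gives a better ratio.

**Theorem 3.** Consider IMDPP with floor $p$, and suppose every affordable nominee costs at most $\theta b$, where $\theta\le1$. With $O(nk_{\max})$ evaluations of $g$, one can deterministically achieve the ratio
$$\max\Bigl\{\tfrac12\,\mu\,p^{c-1},\ (1-\theta)\,\rho_T(p,c)\Bigr\}.$$
For unit costs and an integer budget, the ratio $\rho_T(p,c)$ is achieved.

*Proof.* Identify sets of affordable nominees with $0/1$ plans. Let $O$ be the set of nominees used by an optimal seed group, so $g(O)\ge\mu\,\mathrm{OPT}$ by Lemma 3. We run two algorithms and keep the set with the larger $g$. By Lemma 2, it suffices to bound $g$.

The first is Greedy+Max, which gives a $1/2$-approximation for monotone submodular maximization under a knapsack constraint, with $O(n)$ evaluations for each element added to a feasible set [11, Theorem 2.6]. This yields the first term.

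The second takes all free nominees and then repeatedly selects the remaining nominee of largest gain per unit cost. It stops when that nominee does not fit. If it takes every affordable nominee, its value is at least $g(O)\ge(1-e^{-\mu})\mathrm{OPT}$. Otherwise it spends $b'\ge(1-\theta)b$, with $b'=b$ for unit costs and an integer budget. We show that its value is at least
$$(1-e^{-\mu b'/b})\,\mathrm{OPT},\tag{3}$$
which is at least $(b'/b)(1-e^{-\mu})\mathrm{OPT}$ by concavity.

If $T=1$, submodularity shows that adding $v$ to the current set $X$ gains at least $(\kappa_v/b)(g(O)-g(X))$. Iterating gives (3).

Let $T\ge2$, and write $\pi_v=\pi_v^1$. Give each target $z$ that has a positive entry in $O$ an *owner* $o(z)\in O$ with $\pi_{o(z)}(z)\ge p$. For the current set $X$, define
$$R=\sum_{z:\,o(z)\in O\setminus X}w_z\prod_{v\in X}(1-\pi_v(z)),\qquad B=b-\kappa(X\cap O),\qquad s=\frac{b'-\kappa(X)}{B},$$
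where $\kappa(\cdot)$ is total cost and $0/0=0$. Then $0\le s\le1$. Put $\phi(s)=1-e^{-ps}$. Initially $R\ge\mathrm{OPT}$ by Lemma 3 and $s=b'/b$, while finally $s=0$. So (3) follows if $g(X)+R\,\phi(s)$ never decreases.

Consider a step that adds $v$ with gain $\Delta$, and let $\tau=\kappa_v/B$. The nominees of $O\setminus X$ have gains summing to at least $pR$ and costs summing to at most $B$. Hence $\Delta\ge pR\tau$. Primes denote values after the step.

If $v\notin O$, then $R'\ge R-\Delta$ and $s'=s-\tau$. Thus
$$\Delta+R'\phi(s')\ge R-(R-\Delta)e^{-p(s-\tau)}\ge R-R(1-p\tau)e^{-p(s-\tau)}\ge R\,\phi(s).$$

If $v\in O$, only terms with $\pi_v(z)\ge p$ change in $R$, so $R'\ge R-\Delta/p$. Also $s-s'=\tau(1-s')$. Since $\phi(s')\le ps'\le p$, the expression $\Delta+(R-\Delta/p)\phi(s')$ is nondecreasing in $\Delta$. Therefore
$$\Delta+R'\phi(s')\ge R\bigl(\phi(s')+\tau(p-\phi(s'))\bigr)\ge R\bigl(\phi(s')+p(s-s')\bigr)\ge R\,\phi(s),$$
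because $\phi$ has slope at most $p$. This proves (3). ∎

## V. Refined Analysis of the Dynamics

A floor treats a probability that is small and nearly constant like one that can jump from $p$ to $1$. Stability distinguishes the two. For instance, take $T\ge2$, probabilities in $[0.005,0.01]$, and a pair graph whose longest simple path has three arcs. The ratio of [1] is then below $5\cdot10^{-8}$, while Theorem 4 below gives about $0.079$.

### A. Repeated Promotion

Lemma 3 does not cover general ceilings with $T\ge2$. The reason is that a nominee seeded $m_v$ times can fire $m_v+1$ times.

**Example 2.** Take one item of importance $1$ and a path $v_1\to v_2\to v_3$ with constant probabilities $1$ and $1/2$. Adding the seed $(v_2,2)$ to $\{(v_1,2)\}$ gains nothing, since $v_2$ fires once in either case. Adding it to $\{(v_1,1),(v_1,2)\}$ makes $v_2$ fire twice and gains $1/4$. So under the firing rule of Section III, $\sigma$ need not be submodular even for constant probabilities. For this reason we do not use the submodularity statement of [1, Lemma 1]. ∎

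We control the additional firing by exchanging coins.

**Lemma 5.** Let $T\ge2$, and suppose $H$ has no simple path with more than $c$ arcs. In a $\lambda$-stable instance, the plan $m$ of any feasible seed group $S$ satisfies
$$\Lambda(m)\ge\min\Bigl\{1-e^{-\lambda},\ \frac{1-1/e}{2}\Bigr\}\,\sigma(S).$$

*Proof.* Fix $z$ and define three events.

- $\mathcal A$: some seeded nominee lies in $D_z$.
- $\mathcal B$: $\mathcal A$ fails, and $\pi_v^{m_v}(z)>0$ for some $v$.
- $\mathcal C$: $\mathcal A$ fails, and some seeded $v$ has an arc $a=(v,v')$ such that $U_{a,m_v+1}$ is open and $v'$ has an open path of at most $c-2$ arcs to $z$.

Suppose $z$ is activated and neither $\mathcal A$ nor $\mathcal B$ holds. Its activation chain has $\ell\ge1$, and the first arc uses an open coin of index greater than $m_{v_0}$. Apart from its seedings, a nominee fires only when a trial first activates it. So the index is $m_{v_0}+1$, and $v_0$ was first activated by a trial from some $v_{-1}$. The nominees $v_{-1},v_0,\dots,v_\ell$ became active in strictly this order, so they form a simple path. Hence $\ell\le c-1$, and $\mathcal C$ holds.

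Now exchange $U_{a,1}$ and $U_{a,m_v+1}$ for every arc $a$ leaving every seeded $v$. This fixed permutation preserves the distribution of the coins. On $\mathcal C$, the path from $v'$ to $z$ lies in $D_z$ and so contains no seeded nominee. It therefore stays open after the exchange, while the first coin of $(v,v')$ becomes open. Thus the exchange maps $\mathcal C$ into $\mathcal A$, and $\Pr[\mathcal C]\le\Pr[\mathcal A]$.

It follows that $z$ is activated with probability at most $2\Pr[\mathcal A]+\Pr[\mathcal B]$. Its term in $\Lambda(m)$ is
$$w_z\bigl((1-1/e)\Pr[\mathcal A]+(1-e^{-\lambda})\Pr[\mathcal B]\bigr).$$
Summing over $z$ proves the lemma. ∎

### B. Racs for Stable Instances

For general ceilings, Racs samples the table. Let $W$ be the total weight of the nominees reachable in $H$ from affordable ones. Let $\Gamma$ be a known number with $W\le\Gamma\cdot\mathrm{OPT}$.

If all importances are positive, $\Gamma=n\,w_{\max}/w_{\min}$ is valid. If the instance has floor $p$, then $\Gamma=np^{-c}$ is valid. Indeed, a nominee at distance $d$ from a single affordable seed is activated with probability at least $p^d$ and never before step $d$, so $d\le c$.

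**Theorem 4.** Consider a $\lambda$-stable instance. If $T\ge2$, assume that $H$ has no simple path with more than $c$ arcs. Let
$$\alpha=\begin{cases}1-1/e,&T=1,\\ \min\{1-e^{-\lambda},\,(1-1/e)/2\},&T\ge2.\end{cases}$$
For fixed $0<\epsilon<1$, Racs achieves the ratio $(1-\epsilon)\,\alpha\,\lambda^{c-1}$ with probability at least $1-\delta$. Its running time is polynomial in the input size, $T$, $\Gamma$, $1/\lambda$ and $\log(1/\delta)$.

*Proof.* Let $m^*$ be the plan of an optimal seed group. Lemmas 3 and 5 give $\Lambda(m^*)\ge\alpha\,\mathrm{OPT}$.

Sample $M$ independent tables and concatenate their lists of targets, dividing each weight by $M$. The functions $\hat g$ and $\hat\Lambda$ of the combined table are the sample means of $g_U$ and $\Lambda_U$. For a feasible plan, each sampled value lies in $[0,W]$. There are at most $(T+1)^n$ plans, and $\alpha\ge\lambda/4$. By Hoeffding's inequality and a union bound, some
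$$M=O\!\left(\frac{\Gamma^2}{\epsilon^2\lambda^2}\Bigl(n\log(T+1)+\log\frac1\delta\Bigr)\right)$$
makes both estimates accurate to within $\gamma=\epsilon\alpha\,\mathrm{OPT}/4$ for all feasible plans, with probability at least $1-\delta$.

Apply Lemma 4 to the combined table with accuracy $\epsilon/2$. The resulting plan satisfies
$$g(m)\ge\hat g(m)-\gamma\ge(1-\epsilon/2)\bigl(\Lambda(m^*)-\gamma\bigr)-\gamma\ge(1-\epsilon)\,\alpha\,\mathrm{OPT}.$$
Lemma 2 completes the proof. ∎

The instances of Theorem 1 with $p=\lambda$ satisfy these hypotheses, with $\Gamma$ polynomial in their size. The ratio $\alpha\lambda^{c-1}$ equals $\rho_T(\lambda,c)$, and is thus optimal, when $T=1$ or $\lambda\le\ln\frac{2e}{e+1}=0.379\ldots$ In the remaining cases it is at least half of $\rho_T(\lambda,c)$.

## VI. Conclusion

Under the assumptions of the main theorem of Teng et al., the approximation threshold of IMDPP is $(1-e^{-p})p^{c-1}$ with several promotions and $(1-1/e)p^{c-1}$ with one. Racs approaches it deterministically without access to the update rules, and the exponential dependence on the number of hops cannot be removed unless $P=NP$. For $\lambda$-stable instances, the base of this exponential improves from $p$ to $\lambda$. A gap of at most a factor $2$ remains for general ceilings with $T\ge2$ and $\lambda>0.379$. All of these results are worst-case guarantees, and we have not compared Racs with Dysim experimentally.
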